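# A Blank Observation: A Short Proof that Selecting Regressors Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragones, Gilboa, Postlewaite, and Schmeidler showed that, for each fixed $r\in(0,1]$, it is NP-Complete to decide whether $k$ regressors can attain an $R^2$ of at least $r$. This note gives a shorter proof, which uses a table of zeros and ones and a single quadratic inequality. Hardness is proved for every real $r\in(0,1]$. Membership in NP requires, as it does in the original, that a computed $R^2$ can be compared with $r$ efficiently, as is the case for rational $r$. The same construction shows that, unless P = NP, no polynomial algorithm can guarantee a fixed positive fraction of the best $R^2$ attainable with $k$ regressors.

> *"The dog did nothing in the night-time." "That was the curious incident."* – Conan Doyle (1892)

## 1 Introduction

A person may possess all the relevant data and still miss a simple pattern in them. Aragones, Gilboa, Postlewaite, and Schmeidler (2004, 2005; henceforth AGPS) trace this in part to the cost of computation. Their main theorem says that, whatever positive level of $R^2$ one would settle for, it is hard to tell whether a given number of variables can reach it.

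The delicate part of this claim is that it holds at every level. It is well known how to encode a combinatorial problem so that it has a solution exactly when a small regression fits perfectly. But a regression that is not perfect may still be very good. AGPS therefore bound how close to perfect it can be, and then add a carefully measured amount of unexplainable variation, so that the prescribed level falls into the narrow gap.

This calibration can be avoided. To see how, imagine a banquet with thirty large tables, where each dish was served to three of the tables. All the guests fell ill, except for one latecomer who ate nothing.

> Carol: "I would like to explain who stayed healthy, using only ten dishes."
>
> Dan: "Find ten that, between them, reached every table once. Staying healthy is then the same as eating none of the ten."
>
> Carol: "There may be no such list. If mine misses just one table, won't it do nearly as well?"
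>
> Dan: "No. The only thing to be explained is why the latecomer is different. As far as your list can tell, she is just like everyone at the table you missed."

The larger the tables, the less Carol's list explains. Her best regression is thus either perfect or nearly worthless, and any prescribed level of $R^2$ separates the two cases once the tables are large enough. The proof below is Dan's reply written in symbols.

Section 2 fixes the definitions and Section 3 states the theorem. Section 4 discusses approximation, compares the two proofs, and reviews earlier work. The proofs are in the Appendix.

## 2 Regressions in a Knowledge Base

A knowledge base contains $n$ observations of explanatory variables $X_1,\dots,X_m$ and of a predicted variable $Y$. Its entries $x_{ij}$ and $y_i$ are rational. Identify a set of regressors with its index set $K\subseteq\{1,\dots,m\}$, let $\bar y$ be the mean of $Y$, and put

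$$
SSE_K=\min_{\alpha,\,(\beta_j)_{j\in K}}\ \sum_{i=1}^n\Big(y_i-\alpha-\sum_{j\in K}\beta_jx_{ij}\Big)^2,
\qquad
SST=\sum_{i=1}^n(y_i-\bar y)^2 .
$$

The accuracy of $K$ is

$$R^2_K=1-SSE_K/SST .$$

As in AGPS, the regression has an intercept $\alpha$, which does not count as a regressor. If $Y$ is constant, $R^2_K$ is undefined and no set is deemed to reach any threshold.

The threshold $r$ is fixed and is not part of the input. To verify a proposed set $K$, one has to compare $R^2_K$ with $r$. Call $r$ *testable* if the inequality $x\ge r$ can be decided for rational $x$ in polynomial time. Under the convention of AGPS, in which each algebraic operation costs one unit of time, this comparison is a single step and every $r$ is testable. If time is counted in bit operations, every rational $r$ is testable.[^1]

## 3 The Complexity of Selecting Regressors

For a fixed $r$, consider the following question.

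**Problem Regression($r$):** Given a knowledge base and an integer $k\ge1$, does some set $K$ with $|K|\le k$ satisfy $R^2_K\ge r$?

**Theorem 1** *For every real $r\in(0,1]$, Regression($r$) is NP-hard, even when all entries of the knowledge base are 0 or 1. It is NP-Complete whenever $r$ is testable. This covers every $r\in(0,1]$ under the unit-cost convention of AGPS, and every rational $r\in(0,1]$ when bit operations are counted.*

This is Theorem 1 of AGPS, with the convention on $r$ made explicit and with the addition that binary data suffice. (Their second theorem, a variant for the adjusted $R^2$, is not treated here.)

The proof starts from the textbook problem Exact Cover by 3-Sets, in which the elements play the role of tables and the triples that of dishes. It lists each element $N$ times and adds one *blank* observation, on which all explanatory variables vanish. The variable to be predicted is the indicator of the blank observation. The best attainable $R^2$ is then 1 if an exact cover exists, and below $1/(N+1)$ otherwise. The threshold enters only through the choice of an integer $N\ge1/r$.

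## 4 Discussion

### 4.1 Approximation

AGPS (2004, Section 4.1) ask whether the best $R^2$ attainable with $k$ variables might be easy to approximate, and leave the question open. Letting $N$ grow with the instance gives a negative answer in the worst case.

**Corollary 1** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial algorithm, given $k$ and a 0–1 knowledge base with $n$ observations and nonconstant $Y$, always finds a set $K$ with $|K|\le k$ and*

$$R^2_K\ \ge\ n^{\varepsilon-1}\max_{|L|\le k}R^2_L .$$

*The same holds with any constant in $(0,1]$ in place of $n^{\varepsilon-1}$.*

### 4.2 What has been simplified

The proof of AGPS starts from Exact Cover with sets of arbitrary size, and has four components:

1. A companion variable and an extra observation for each set control the number of regressors.
2. A negated copy of the entire table forces the intercept to be zero.
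3. An analysis of the coefficients shows that a fit with small error already encodes an exact cover.
4. Two unexplainable observations, with values $\pm M$, move the resulting gap to $r$. The number $M$ is a rational chosen between two square roots that depend on $r$ and on the size of the instance.

None of these appears below. The first is removed by starting from triples, a device due to earlier authors. That device also shortens the third, but it leaves the intercept to be neutralized and a vanishing gap to be positioned around $r$.

The blank observation disposes of both remaining tasks. The intercept is now put to use: it supplies the perfect fit when a cover exists, and it is the only coefficient to examine when none does. And the gap extends from $1/(N+1)$ all the way to 1, so there is nothing to position.

### 4.3 Related literature

Hardness results for subset selection go back at least to Welch (1982). The standard short argument is that of Natarajan (1995); see also Davis, Mallat, and Avellaneda (1997). It reduces from Exact Cover by 3-Sets, with the incidence vectors of the triples as regressors and the all-ones vector as the target. I borrow the starting problem and the regressors. That argument does not by itself give Theorem 1. Its target is fitted by the intercept alone, and if the intercept is forbidden, an uncovered element accounts for only a vanishing share of the target's sum of squares.

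Repeating rows to magnify the error at an uncovered element is taken from Foster, Karloff, and Thaler (2015, Theorem 1), who note earlier uses of similar arguments. They repeat all rows, which multiplies the residual and total sums of squares by the same factor and leaves their ratio unchanged. Here the blank observation is not repeated, so the total variation stays below 1.

Encoding a covering problem by one example per element, together with a single example of the opposite label, is familiar in learning theory. Haussler (1988) uses such an encoding for shortest consistent conjunctions, and Davies and Russell (1994) for smallest sufficient sets of features. The contribution of this note is to observe that this encoding, with only the element rows repeated, handles the intercept and every threshold for $R^2$ together. I do not know of an earlier proof that proceeds in this way.

Closest to Corollary 1 is Çivril (2011), who studies the explained sum of squares in regressions without an intercept. Using probabilistically checkable proofs, he states hardness of approximation for factors above $(3+1/e)/4$, assuming ZPP $\ne$ NP. Foster, Karloff, and Thaler study the residual error, and their results apply even to algorithms that may use more than $k$ variables. Corollary 1 makes no claim about such algorithms.

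## 5 Appendix: Proofs

Two standard facts are used. The first is that Gaussian elimination solves a consistent rational linear system in polynomially many arithmetic operations, and also in polynomially many bit operations (Schrijver (1986), Section 3.3). The second is that the following problem is NP-Complete (Garey and Johnson (1979), problem SP2).

**Problem Exact Cover by 3-Sets:** Given a set $S$ of $3q$ elements, $q\ge1$, and three-element subsets $S_1,\dots,S_m$ of $S$, do some $q$ of these subsets partition $S$?

**Proof of Theorem 1:**

*Membership in NP.* Given $K$, solve the normal equations of the regression. They are always consistent, and any solution attains $SSE_K$. Then compute $R^2_K$ and compare it with $r$. For testable $r$ this takes polynomial time.

*Hardness.* Fix any real $r\in(0,1]$ and an integer $N\ge1/r$. Given an instance of Exact Cover by 3-Sets, set $k=q$ and form $n=3qN+1$ observations:

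- for each $e\in S$, take $N$ identical observations with $Y=0$, in which $X_j=1$ if $e\in S_j$ and $X_j=0$ otherwise;
- add one blank observation with $Y=1$ and $X_1=\dots=X_m=0$.

Since $N$ is a constant, the construction takes polynomial time. Note that $SST=1-1/n$, which lies in $(0,1)$.

Suppose that $\{S_j\}_{j\in K}$ partitions $S$. Then $|K|=q$, and

$$Y=1-\sum_{j\in K}X_j$$

holds on every observation. Hence $R^2_K=1\ge r$.

Suppose instead that no partition exists, and let $|K|\le q$. At most $q$ triples can cover $3q$ elements only by partitioning them, so some element $e$ lies in no $S_j$ with $j\in K$. All regressors in $K$ vanish on the $N$ observations of $e$, as they do on the blank one. On these $N+1$ observations the fitted value is therefore the intercept $\alpha$. Counting their errors alone gives

$$
SSE_K\ \ge\ (1-\alpha)^2+N\alpha^2
\ =\ \frac{N}{N+1}+(N+1)\Big(\alpha-\frac1{N+1}\Big)^2
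\ \ge\ \frac{N}{N+1}.
$$

As $0<SST<1$, it follows that

$$R^2_K\ <\ \frac1{N+1}\ <\ r .$$

Thus a partition exists if and only if at most $k$ regressors attain $R^2\ge r$. $\square$

**Proof of Corollary 1:**

Fix an integer $c\ge1/\varepsilon$ and use the same construction with $N=(3q)^c$. It still takes polynomial time. Since $n\ge(3q)^c$, we have $3q\le n^{\varepsilon}$. Since also $n\le3q(N+1)$,

$$\frac1{N+1}\le\frac{3q}{n}\le n^{\varepsilon-1}.$$

If a partition exists, the maximal $R^2$ is 1, so an algorithm with the stated guarantee returns a set with $R^2_K\ge n^{\varepsilon-1}\ge1/(N+1)$. If none exists, every set of at most $k$ regressors has $R^2_K<1/(N+1)$. Comparing the $R^2$ of the returned set with $1/(N+1)$ therefore decides Exact Cover by 3-Sets in polynomial time.

For a constant factor $\lambda\in(0,1]$, argue in the same way with a fixed integer $N\ge1/\lambda$. $\square$

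[^1]: When bit operations are counted, no proof of membership in NP can avoid some condition on $r$. The data $Y=(1,-1,0,0)$ and $X_1=(1,-1,t,-t)$ give $R^2=1/(1+t^2)$, and for rational $t$ these values are dense in $[0,1]$. Distinct thresholds therefore define distinct decision problems. There are uncountably many thresholds, whereas NP is countable.
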